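# A CONTINUOUS NEWTON-TYPE METHOD WHOSE TRAJECTORY VISITS ALL SOLUTIONS OF A REGULAR SYSTEM EQUALLY OFTEN

Claude

*Autonomous unpublished manuscript*

**Abstract:** Branin proposed to find all solutions of a nonlinear system by following one Newton trajectory, but such a trajectory can miss most of them. We repair the method by adding an arbitrarily small time-dependent term. The resulting differential equation uses only the Jacobian of the system, and needs no inversion, restart or sign switching. Consider a $C^2$ system in $n\ge2$ variables on a bounded connected smooth domain, with nonsingular solutions and none on the boundary. If the added term is random, then from every starting point that is not a solution, the trajectory almost surely passes exactly through every solution, and all solutions are visited with the same limiting frequency. The same holds for an analytic system and domain with finitely many solutions, if the Jacobian has rank at least $n-1$ at each. One explicit deterministic term serves all these systems for almost every starting point, with convergence of the frequencies in the mean.

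**Key words:** *continuous Newton method, Branin's method, stationary points, global optimization, invariant measure*

**Mathematics Subject Classification:** *65H20, 65K10, 90C26, 37A50*

## 1 Introduction

Let $\Omega\subset R^n$, $n\ge2$, be a bounded domain. We study the problem of finding all points of

$$Z=\{x\in\Omega \mid F(x)=0\},\qquad F:R^n\to R^n, \tag{1.1}$$

by tracing one trajectory of an ordinary differential equation (ODE). In unconstrained optimization $F=\nabla f$, the domain is a component of a level set, and $Z$ contains all local minimizers of $f$ in that component.

Write $J(x)$ for the Jacobian of $F$ and $A(x)$ for its adjugate, so that $JA=AJ=(\det J)I$. The continuous Newton method

$$\frac{dx}{dt}=-J(x)^{-1}F(x) \tag{1.2}$$

breaks down where $J$ is singular. Zhang, Kelley and Liao [20] overcame this for $F=\nabla f$ by blending (1.2) with steepest descent. Their trajectory approaches a connected set of stationary points, and a single one if $f$ is analytic. Which one it finds depends on the starting point.

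As [20] recalls, the earlier literature aimed at more. Branin [4] followed

$$\frac{dx}{dt}=\mp A(x)F(x), \tag{1.3}$$

reversing the sign at each solution in order to go on to the next. Closely related methods are due to Smale [18] and Keller [16]. A trajectory of (1.3) lies on one of the curves

$$C_\theta=\{x\in\Omega\mid F(x)=s\theta\ \text{for some } s\in R\},\qquad \theta\in S^{n-1}. \tag{1.4}$$

Every $C_\theta$ contains $Z$, but it need not be connected. In Example 5.1, almost every trajectory meets at most four of $2^n$ solutions. Equation (1.3) also has extraneous singular points [14], and it can fail even in their absence [5]. Diener gave conditions for connectedness [9], and constructed nets of many curves that join the stationary points [8]; see also [10]. To our knowledge, no Newton-type ODE has been shown to pass through all solutions of a general regular system on a single trajectory.

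Restarting (1.2) at random does eventually find every nonsingular solution. However, the probability of finding a solution is proportional to the volume of its basin, which can be arbitrarily small. Counting or sampling the solutions in this way therefore requires a correction, such as an estimate of the basin volumes [19]. For the complex roots of polynomial systems, a random homotopy produces all roots with equal probability [3], but it makes essential use of the complex algebraic structure.

We propose an ODE that perturbs Branin's motion by a small time-dependent vector, called the *wind*. Under Assumptions (a)–(c) of Section 2, which are the conditions in the abstract, we prove the following.

* With a random wind, the trajectory from any $x_0\in\Omega\setminus Z$ almost surely passes through every solution, each with limiting frequency exactly $1/\#Z$ (Theorem 3.4). Basin volume, conditioning, index and multiplicity play no role.
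* The mean distance travelled between visits to a given solution is the mean length of $C_\theta$, up to a term of the size of the wind. For polynomial systems it has a bound independent of the coefficients (Corollary 3.6).
* The time needed to find all solutions with a prescribed probability stays bounded under small $C^1$ perturbations of $F$. This includes perturbations that split a multiple solution into an arbitrarily tight cluster (Theorem 3.8).
* One deterministic wind, independent of $F$, leads through all solutions from almost every starting point (Theorem 4.1).

Under an integrability condition, a variant on $R^n$ visits the stationary points of a coercive Morse function at rates exactly proportional to $e^{-\beta f}$, for almost every starting point (Theorem 4.2).

The proofs rest on one observation. Branin's flow, suitably lifted, preserves a finite measure and carries the same flux through every solution, and the wind can be added without changing either fact. The field involved is the one in Kronecker's integral for the degree. Equal fluxes are also the reason for equal basins in gravitational allocation [17, 7, 13]. Our ergodic arguments follow Kakutani [15] and the work on randomly switched flows [2, 1].

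Section 2 introduces the ODE and computes the flux. Section 3 contains the main results. Two variants are treated in Section 4, and two examples in Section 5. Section 6 discusses the limitations.

## 2 A Continuous Newton-type Method with Wind

Let $\Omega$ be a connected component of $\{x\mid U(x)<c\}$, where $U:R^n\to R$. Natural choices are $U(x)=\|x\|^2$ and, in optimization, $U=f$. All vector norms are Euclidean, $|\Omega|$ is the volume of $\Omega$, and $\omega$ is the area of $S^{n-1}$.

**Assumptions:**

(a) $F$ and $U$ are of class $C^2$.

(b) $\Omega$ is bounded, and $F\ne0$ and $\nabla U\ne0$ on $\partial\Omega$.

(c) One of the following holds:

* (c1) $J(z)$ is nonsingular for every $z\in Z$;
* (c2) $F$ and $U$ are real analytic, $Z$ is finite, and $\operatorname{rank}J(z)\ge n-1$ for every $z\in Z$.

In both cases $Z$ is finite. No condition is placed on the degree of $F$, on its direction at the boundary, or on $J$ away from $Z$. These assumptions are in force except in Section 4.2.

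The state is $p=(x,s,\theta,v)\in E:=R^n\times R\times S^{n-1}\times R$. For $a\in R^n$ put

$$d=-A(x)\theta+s^{n-1}a,$$

and consider

$$\begin{cases}
\dot x=v\,d,\\
\dot s=v\,\big(-\det J(x)+s^{n-1}\theta^TJ(x)a\big),\\
\dot\theta=v\,s^{n-2}(I-\theta\theta^T)J(x)a,\\
\dot v=-\nabla U(x)^Td,
\end{cases}\tag{2.1}$$

where $s^0=1$. A starting point $x_0\in\Omega\setminus Z$ determines the initial state

$$x=x_0,\quad s=\|F(x_0)\|,\quad \theta=F(x_0)/s,\quad v=\sqrt{2(c-U(x_0))}. \tag{2.2}$$

Denote the $C^1$ vector field (2.1) by $X_a$ and its flow by $\Phi^a_t$. A *letter* is a pair $\ell=(a,\tau)\in R^n\times[0,\infty)$, and we write $\Phi_\ell=\Phi^a_\tau$. A *wind* is a sequence of letters $(a_k,\tau_k)$ with $t_k=\tau_1+\dots+\tau_k\to\infty$. The method solves (2.1) with $a=a_k$ on $[t_{k-1},t_k)$, where $t_0=0$.

**Theorem 2.1.** *The map $G(p)=(F(x)-s\theta,\ U(x)+v^2/2)$ is a first integral of (2.1). For every wind, a solution that starts in the compact set*

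$$K=\{p\in E\mid x\in\bar\Omega,\ G(p)=(0,c)\}$$

*is unique, exists for all time and stays in $K$.*

*Proof.* See the Appendix. □

Thus $|s|=\|F(x)\|$, and the trajectory is at a solution exactly when $s=0$. If $a=0$, then $\theta$ is constant and $x$ moves along Branin's curve $C_\theta$. The variable $v$ turns the trajectory back at $\partial\Omega$.

Let $M$ be the set of points of $K$ at which $DG$ has rank $n+1$. We give $M$ the measure $\mu$ obtained by dividing the volume of $E$ by that of the range of $G$. Explicitly, its density on a basis $\xi_1,\dots,\xi_n$ of the tangent space is

$$\mu(\xi_1,\dots,\xi_n)=\frac{|\det(\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_{n+1})|}{|\det(DG\,\eta_1,\dots,DG\,\eta_{n+1})|}, \tag{2.3}$$

where the $\eta_i$ are any vectors that complete it to a basis of $T_pE$.

The set $M^\circ=\{p\in K\mid sv\ne0\}$ consists of four *sheets*, according to the signs of $s$ and $v$. Each sheet is parametrized by $x\in\Omega\setminus Z$, and is connected because $n\ge2$.

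**Lemma 2.2.** (i) *$K\setminus M=\{p\in K\mid s=0,\ A(x)\theta=0\}$. In particular, $M=K$ under (c1).*

(ii) *$M$ is an $n$-dimensional $C^2$ manifold, invariant under every $\Phi^a_t$. The set $M^\circ$ is dense in $M$ and has full measure.*

(iii) *On each sheet $d\mu=|s|^{1-n}|v|^{-1}dx$, and*

$$\mu(M)=4\int_\Omega\frac{dx}{\|F(x)\|^{n-1}\sqrt{2(c-U(x))}}<\infty .$$

*Proof.* See the Appendix. □

**Lemma 2.3.** *Every $\Phi^a_t$ preserves $\mu$.*

*Proof.* Piola's identity states that $\sum_i\partial_iA_{ij}=0$ for a $C^2$ map ([12], Section 8.1). Together with $JA=(\det J)I$, it gives

$$\operatorname{div}\big(A\,W(F)\big)=(\det J)\,(\operatorname{div}W)(F)$$

for any $C^1$ field $W$. The field $W(y)=y/\|y\|^n$ is divergence free for $y\ne0$. Hence $AF/\|F\|^n$ is divergence free on $\Omega\setminus Z$.

On a sheet, the product of the density and the velocity is

$$|s|^{1-n}|v|^{-1}\dot x=\pm\frac{AF}{\|F\|^n}\pm a, \tag{2.4}$$

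with signs that depend only on the sheet. So the divergence of $X_a$ with respect to $\mu$ vanishes on $M^\circ$. The field and the density are $C^1$, so it vanishes on $M$ by continuity. Liouville's theorem completes the proof. □

For $z\in Z$, count the passages through $z$ by

$$N_z(T)=\#\{t\in(0,T]\mid x(t)=z\}.$$

For a trajectory in $M$, Lemma 2.2(i) gives $\dot x=-vA(z)\theta\ne0$ at each passage, whatever the wind. The passages are therefore isolated, and $N_z(T)$ is finite.

**Theorem 2.4.** *For every wind, every $T>0$ and every $z\in Z$,*

$$\int_M N_z(T)\,d\mu=2\omega T, \tag{2.5}$$

*where the integral is over the initial state.*

*Proof.* By Lemma 2.3 we may split $[0,T]$ at the times $t_k$, so we assume that $a$ is constant. Let $\Sigma_z=\{p\in M\mid x=z\}$. It consists of two copies of $S^{n-1}$, one for each sign of $v$, with the points where $A(z)\theta=0$ removed. Since $A(z)\ne0$, its area is $2\omega$.

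Fix $q=(z,0,\theta,v)\in\Sigma_z$, and let $\xi_1,\dots,\xi_{n-1}$ be an orthonormal basis of $T_q\Sigma_z$. We claim that

$$\mu(\xi_1,\dots,\xi_{n-1},X_a(q))=1. \tag{2.6}$$

Let $B=[J(z),-\theta]$, an $n\times(n+1)$ matrix of rank $n$, and let $b=(A(z)\theta,\det J(z))\in R^{n+1}$. By Cramer's rule, $b$ is, up to sign, the vector of signed maximal minors of $B$. Laplace expansion and the Cauchy–Binet formula then give

$$|\det(b,\eta_1,\dots,\eta_n)|=|\det(B\eta_1,\dots,B\eta_n)|$$

for all $\eta_1,\dots,\eta_n\in R^{n+1}$. Choose these vectors in the $(x,s)$ directions so that the common value $\Delta$ is nonzero, and take $\eta_{n+1}=\partial/\partial v$. The $(x,s)$ component of $X_a(q)$ is $-vb$. Hence the numerator and the denominator in (2.3) both equal $|v|\Delta$, which proves (2.6).

Define $\Gamma:(0,T]\times\Sigma_z\to M$ by $\Gamma(t,q)=\Phi^a_{-t}(q)$. By (2.6) and Lemma 2.3, its Jacobian with respect to $dt\,d\theta$ and $\mu$ is identically one. The number of preimages of a state $p$ is the value of $N_z(T)$ for the trajectory from $p$. The area formula now gives (2.5). □

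## 3 Convergence Analysis

Identity (2.5) is an average over initial states, and it holds for Branin's method too. We now show that the wind makes an individual trajectory realize this average. Fix any $\epsilon>0$, let $e_1,\dots,e_n$ be the coordinate vectors, and put

$$\bar\mu=\mu/\mu(M),\qquad \lambda=2\omega/\mu(M),\qquad \mathcal A=\{\pm\epsilon e_1,\dots,\pm\epsilon e_n\}\times\{1,\sqrt2\}.$$

**Definition 3.1.** A probability law $\nu$ on letters is *admissible* if it is invariant under $a\mapsto-a$, and its support is bounded and contains $\mathcal A$. The *random wind* has independent letters, uniformly distributed on $\{\|a\|\le\epsilon\}\times[0,2]$.

Let the letters be independent with an admissible law $\nu$, and let the initial state $p_0$ be independent of them with law $\bar\mu$. By Lemma 2.3, each $p_k=p(t_k)$ has law $\bar\mu$, and the shift

$$(p_0,\ell_1,\ell_2,\dots)\mapsto(p_1,\ell_2,\ell_3,\dots)$$

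preserves probability.

**Lemma 3.2.** *A bounded shift-invariant random variable $\Psi$ is almost surely a function of the sign of $s(0)$.*

*Proof.* Let $g(p_0)=\mathbb E[\Psi\mid p_0]$. By invariance and independence,

$$g(p_k)=\mathbb E[\Psi\mid p_0,\ell_1,\dots,\ell_k].$$

This martingale converges to $\Psi$. Its $L^2$ norm is constant, so its orthogonal increments vanish. Thus $\Psi=g(p_0)=g(p_1)$ almost surely.

It follows that $g\circ\Phi_\ell=g$ in $L^1(\mu)$ for $\nu$-almost every $\ell$. The map $\ell\mapsto g\circ\Phi_\ell$ is continuous into $L^1(\mu)$, as one sees by approximating $g$ by bounded continuous functions and using Lemma 2.3. So the equality holds on the support of $\nu$, and in particular on $\mathcal A$. Since $1$ and $\sqrt2$ generate a dense subgroup of $R$,

$$g\circ\Phi^a_t=g\qquad\text{for all } t\in R \text{ and } a=\pm\epsilon e_i. \tag{3.1}$$

Let $\phi$ be a $C^1$ function with compact support in one sheet. Differentiating $\int g\cdot(\phi\circ\Phi^a_t)\,d\mu$ at $t=0$ gives $\int g\,X_a\phi\,d\mu=0$. Subtract the identities for $a=\epsilon e_i$ and $a=-\epsilon e_i$. By (2.4),

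$$\int g\,\partial_i\phi\,dx=0,\qquad i=1,\dots,n.$$

Hence $g$ is almost everywhere constant on each sheet.

Finally, take a state with $x\in\partial\Omega$ and either sign of $s$. There $v=0$, $s\ne0$ and $\nabla U\ne0$, so $\dot v\ne0$ for at least one of the vectors $a=\pm\epsilon e_i$. The corresponding flow carries an open subset of one sheet into the sheet with the same sign of $s$ and the opposite sign of $v$. By (3.1), the two constants agree. □

In what follows, $Y(T)$ denotes any one of the quantities

$$N_z(T),\qquad \int_0^T\phi(x(t))\,dt,\qquad L(T)=\int_0^T\|\dot x(t)\|\,dt,$$

where $\phi\ge0$ is bounded and Borel. Each is finite, nondecreasing, additive in time, and determined by the curve $x(\cdot)$. Put $\bar Y=\mathbb E\,Y(\tau_1)/\mathbb E\,\tau_1$, with $p_0$ distributed as above. For $Y=N_z$, Theorem 2.4 gives $\bar Y=\lambda$.

**Lemma 3.3.** *If $\nu$ is admissible and $p_0$ has law $\bar\mu$, then $Y(T)/T\to\bar Y$ almost surely, and $\mathbb E|Y(t_k)-\bar Yt_k|=o(k)$.*

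*Proof.* By Birkhoff's theorem, $Y(t_k)/k$ converges almost surely and in $L^1$ to an invariant limit $\Psi$. Lemma 3.2, applied to $\arctan\Psi$, shows that $\Psi$ depends only on the sign of $s(0)$. The substitution

$$(x,s,\theta,v,a)\mapsto(x,-s,-\theta,-v,(-1)^na) \tag{3.2}$$

replaces $d$ by $-d$ and maps solutions of (2.1) to solutions. It preserves $\bar\mu$, $\nu$ and the curve $x(\cdot)$, while it changes the sign of $s$. Therefore $\Psi$ is constant, and equals $\mathbb E\,Y(\tau_1)$.

Also $t_k/k\to\mathbb E\,\tau_1$ almost surely and in $L^1$. Both claims follow, the first by the monotonicity of $Y$. □

Our main theorem removes the exceptional set of starting points.

**Theorem 3.4.** *Suppose Assumptions (a), (b) and (c) hold, and use the random wind with any $\epsilon>0$. For every $x_0\in\Omega\setminus Z$, the trajectory of (2.1)–(2.2) almost surely satisfies*

$$\lim_{T\to\infty}\frac{N_z(T)}{T}=\lambda>0\qquad\text{for all } z\in Z. \tag{3.3}$$

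*Thus it passes through every solution infinitely often, and each solution receives the limiting fraction $1/\#Z$ of all passages. More generally, $Y(T)/T\to\bar Y$ almost surely from every initial state in $M^\circ$, and under (c1) from every initial state in $M$.*

*Proof.* Let $h(p)$ be the probability that $Y(T)/T\to\bar Y$ fails for the trajectory from $p\in M$. Lemma 3.3 gives $h=0$ almost everywhere. An initial segment does not affect the limit, so

$$h(p)=\int h(\Phi_\ell p)\,d\nu(\ell)\qquad\text{for every } p\in M. \tag{3.4}$$

For $\ell=(a,\tau)$ let $D(p,\ell)=\det(\partial x(\tau)/\partial a)$, a continuous function. Where $D\ne0$, the map $\ell\mapsto\Phi_\ell p$ is a submersion into $M$, so preimages of null sets are null. Hence

$$h(\Phi_\ell p)=0\quad\text{for $\nu$-almost every $\ell$ with } D(p,\ell)\ne0. \tag{3.5}$$

The variational equation gives $\partial x(\tau)/\partial a=\tau vs^{n-1}I+o(\tau)$ as $\tau\to0$. So for $p\in M^\circ$ we have $D(p,(0,\tau))\ne0$ for all small $\tau>0$.

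Suppose (c2) holds and $p\in M^\circ$. Then $D(p,\cdot)$ is analytic and not identically zero, so it is nonzero almost everywhere. By (3.4) and (3.5), $h(p)=0$.

Suppose (c1) holds, and let $\bar h=\sup_Mh$. We claim that every $p\in M$ has a neighborhood on which $h\le(1-\kappa)\bar h$ for some $\kappa>0$.

If $p\in M^\circ$, then $D\ne0$ on a product $V\times W$, where $V$ is a neighborhood of $p$ and $\nu(W)>0$. The claim follows from (3.4) and (3.5), with $\kappa=\nu(W)$.

If $s=0$, then $\dot s=-v\det J\ne0$. If $v=0$, then $\dot v\ne0$ for some $a=\pm\epsilon e_i$. In either case a letter in the support of $\nu$ moves $p$ into $M^\circ$. By continuity, a set of letters of positive probability moves a whole neighborhood of $p$ into one of the sets $V$. The claim again follows from (3.4).

Since $M=K$ is compact, $\bar h\le(1-\kappa)\bar h$ for a single $\kappa>0$. Hence $\bar h=0$. □

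The unknown constant $\lambda$ can be eliminated by a measurement along the same trajectory.

**Corollary 3.5.** *Under the conditions of Theorem 3.4, let $\rho$ be a bounded probability density on $\Omega$, and let $\varphi$ be any function on $Z$. Almost surely,*

$$\sum_{z\in Z}\varphi(z)=\frac2\omega\lim_{T\to\infty}\frac{\sum_{0<t\le T,\ s(t)=0}\varphi(x(t))}{\int_0^T\rho(x)\,|v|\,|s|^{n-1}\,dt}.$$

*Proof.* The integrand in the denominator is a bounded function of $x$. By Lemma 2.2(iii), its $\bar\mu$-mean is $4/\mu(M)=2\lambda/\omega$. Apply Theorem 3.4 to the numerator and to the denominator. □

With $\varphi=1$ this counts the solutions without storing or comparing them. For a Morse function, the indicator of $\nabla^2f(z)\succ0$ counts the local minimizers.

The rate $\lambda$ depends on the time scale. Arc length gives a measure of cost that does not.

**Corollary 3.6.** *Under the conditions of Theorem 3.4, $L(T)/N_z(T)$ converges almost surely to a constant $\Lambda$ independent of $z\in Z$, and*

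$$\Big|\Lambda-\frac1\omega\int_{S^{n-1}}\operatorname{length}(C_\theta)\,d\theta\Big|\le\frac{2\epsilon|\Omega|}{\omega}.$$

*If $F$ is polynomial of degree at most $m$ and $\Omega$ lies in the unit ball, then $\Lambda\le2n\,m^{n-1}+2\epsilon/n$.*

*Proof.* The limit is $\Lambda=\bar L/\lambda$. By (2.4), $\mu(M)\bar L$ differs from $4\int_\Omega\|AF\|\,\|F\|^{-n}dx$ by at most $4\epsilon|\Omega|$.

The map $u=F/\|F\|$ has derivative $(I-uu^T)J/\|F\|$, and its $(n-1)$-dimensional Jacobian is $\|AF\|\,\|F\|^{-n}$. Since $C_\theta\setminus Z=u^{-1}(\theta)\cup u^{-1}(-\theta)$, the coarea formula gives

$$2\int_\Omega\|AF\|\,\|F\|^{-n}dx=\int_{S^{n-1}}\operatorname{length}(C_\theta)\,d\theta .$$

This proves the first estimate.

Now let $F$ be polynomial. By Sard's theorem, for almost every $\theta$ the set $C_\theta\setminus Z$ is a curve cut out regularly by $n-1$ polynomials of degree at most $m$. Almost every hyperplane $x_i=\text{const}$ meets it transversally, and so in at most $m^{n-1}$ points by Bézout's theorem. Its length is therefore at most $\sum_i\int|dx_i|\le2n\,m^{n-1}$. Finally, $|\Omega|\le\omega/n$. □

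We turn to the time of the first visit. The next lemma shows that a passage through a multiple solution persists as a passage through the whole cluster into which that solution splits. Tildes refer to (2.1) with $F$ replaced by a $C^2$ map $\tilde F$, and with the same $U$, $c$ and $\Omega$. Nothing is assumed about the zeros of $\tilde F$; the proof of Theorem 2.1 does not need it.

**Lemma 3.7.** *Fix a wind, and suppose the trajectory from $p\in M$ passes through all points of $Z$ during $(0,T)$. There is $\delta>0$ with the following property. If $\|\tilde F-F\|_{C^1(\bar\Omega)}<\delta$, $\tilde p\in\tilde K$ and $\|\tilde p-p\|<\delta$, then the trajectory $\tilde x$ from $\tilde p$ passes through all zeros of $\tilde F$ in $\Omega$ during $[0,T]$.*

*Proof.* As $\delta\to0$, the perturbed state converges uniformly on $[0,T]$ to the unperturbed one, by Gronwall's inequality. Also, the zeros of $\tilde F$ in $\bar\Omega$ approach the finite set $Z$. It suffices to treat those near one $z\in Z$.

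Let $x(t_*)=z$ with $0<t_*<T$, and put $\theta_*=\theta(t_*)$ and $w=A(z)\theta_*\ne0$. For $\theta$ near $\theta_*$, let $P_\theta$ be the projection onto $\theta_*^\perp$ along $\theta$, and define

$$H_{\tilde F,\theta}(x)=\big(w^Tx,\ P_\theta\tilde F(x)\big).$$

The matrix $P_{\theta_*}J(z)$ has rank $n-1$, because $[J(z),\theta_*]$ has rank $n$. Its kernel is spanned by $w$, because $J(z)w=(\det J(z))\theta_*$. So the derivative of $H_{F,\theta_*}$ at $z$ is nonsingular.

On a small ball $V\subset\Omega$ around $z$, the derivative of $H_{\tilde F,\theta}$ is uniformly close to this nonsingular matrix, provided $\theta$ is near $\theta_*$ and $\delta$ is small. All these maps are then injective on $V$.

Since $\dot x(t_*)=-v(t_*)w$, the function $w^T(x(t)-z)$ has opposite signs at the ends of every short interval $[t_*-r,t_*+r]$. Fix $r$ small, and then take $\delta$ small. On this interval $\tilde x(t)\in V$ and $\tilde\theta(t)$ is near $\theta_*$. Moreover, $w^T(\tilde x(t)-\tilde z)$ changes sign for every zero $\tilde z$ of $\tilde F$ near $z$.

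Let $t$ be a time at which it vanishes. Since $\tilde F(\tilde x(t))$ is a multiple of $\tilde\theta(t)$, the points $\tilde x(t)$ and $\tilde z$ have the same image under $H_{\tilde F,\tilde\theta(t)}$. Hence $\tilde x(t)=\tilde z$. □

**Theorem 3.8.** *Assume the conditions of Theorem 3.4.*

(i) *For every $x_0\in\Omega\setminus Z$ and $\gamma>0$ there are $T,\delta>0$ with the following property. With probability at least $1-\gamma$, for every $C^2$ map $\tilde F$ with $\|\tilde F-F\|_{C^1(\bar\Omega)}<\delta$, the trajectory from $x_0$ passes through all zeros of $\tilde F$ in $\Omega$ by time $T$.*

(ii) *Under (c1) there is $T_0$, independent of $x_0$, such that for $k=1,2,\dots$ the probability that some solution is still unvisited at time $kT_0$ is at most $2^{-k}$.*

*Proof.* Fix an initial state $p$ covered by Theorem 3.4. Let $W_j$ be the set of winds for which the conclusion of Lemma 3.7 holds with $T=j$ and $\delta=1/j$. Passing through a given point during $[0,j]$ is a closed condition on the wind. So $W_j$ is an intersection of closed sets, and is measurable. These sets increase with $j$, and their union has probability one by Theorem 3.4 and Lemma 3.7. The initial state (2.2) depends continuously on $F(x_0)$, so (i) follows.

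Under (c1), choose for each $p\in M$ an index $j$ with $\mathbb P(W_j)\ge1/2$. By compactness there is a single $T$ such that, from every state, all solutions are visited by time $T$ with probability at least $1/2$. The first switching time after $T$ is at most $T+2$, and the later letters are independent of the past. Iterating gives (ii) with $T_0=T+2$. □

## 4 Two Variants

### 4.1 A Deterministic Wind

Following Champernowne's construction of a normal number [6], list all words of length one in the alphabet $\mathcal A$, then all words of length two, and so on, each group in lexicographic order. We call their concatenation the *universal wind*. It depends only on $n$ and $\epsilon$.

**Theorem 4.1.** *Suppose Assumptions (a), (b) and (c) hold, and use the universal wind. For almost every $x_0\in\Omega$, the trajectory of (2.1)–(2.2) passes through every solution infinitely often. Moreover,*

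$$\lim_{T\to\infty}\int_\Omega\Big|\frac{N_z(T)}T-\lambda\Big|\,dx_0=0\qquad\text{for all } z\in Z.$$

*Proof.* The uniform law on $\mathcal A$ is admissible. For this law put $r_k=\mathbb E|N_z(t_k)-\lambda t_k|$, which is an average over the $q^k$ words of length $k$, where $q=4n$. By Lemma 3.3, $r_k=o(k)$.

Now run the universal wind with initial law $\bar\mu$. By Lemma 2.3, the state has law $\bar\mu$ at the beginning of each word. Suppose $T$ falls within a word of length $k$. Split $N_z(T)-\lambda T$ into the contributions of the words, and bound that of the last, incomplete word by Theorem 2.4. This gives

$$\int_M|N_z(T)-\lambda T|\,d\bar\mu\le\sum_{j=1}^kq^jr_j+2\sqrt2\,\lambda k=o(kq^k).$$

Since $T\ge(k-1)q^{k-1}$, the right side is $o(T)$. The density of $\bar\mu$ on the sheet (2.2) is bounded below by a positive constant, so the stated limit follows.

A subsequence of $N_z(T)/T$ converges to $\lambda>0$ almost everywhere. Hence $N_z(T)\to\infty$ for almost every $x_0$. □

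### 4.2 Prescribed Frequencies

In global optimization one prefers to visit low stationary points more often. We borrow the momentum refreshment of hybrid Monte Carlo [11]. Work on all of $R^n$, use the random wind, and replace $v$ by an independent standard normal variable at each time $t_k$, $k\ge0$. The curve $x(t)$ remains continuous.

**Theorem 4.2.** *Let $F$ and $U$ be $C^2$ on $R^n$, with $U(x)\to\infty$ as $\|x\|\to\infty$. Suppose all zeros of $F$ are nonsingular and*

$$Q=\int_{R^n}e^{-U}\|F\|^{1-n}dx<\infty .$$

*Then for almost every $x_0$, almost surely,*

$$\lim_{T\to\infty}\frac{N_z(T)}T=\frac{\omega}{\sqrt{2\pi}\,Q}\,e^{-U(z)}\qquad\text{for every zero } z \text{ of } F.$$

*Proof.* Solutions exist for all time, because $U+v^2/2$ is conserved between refreshments. Let $M'$ be the manifold $\{(x,s,\theta)\mid F(x)=s\theta\}$. Formula (2.3), without the last component of $G$, defines a measure on $M'\times R$. It equals $|s|^{1-n}dx\,dv$ on each of the two sheets $s>0$ and $s<0$.

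As in Lemma 2.3, $|s|^{1-n}d$ is divergence free in $x$. Also $\dot v$ does not depend on $v$. So every flow preserves this measure, and hence also

$$d\hat\mu=e^{-U-v^2/2}\,|s|^{1-n}dx\,dv.$$

Refreshment preserves $\hat\mu$ too. Its total mass is $2\sqrt{2\pi}\,Q$.

In the computation of (2.6), the factor $|v|$ is now absent from the denominator. The flux of $\hat\mu$ through $\{x=z\}$ is therefore

$$\omega e^{-U(z)}\int_R|v|e^{-v^2/2}dv=2\omega e^{-U(z)}.$$

As in Theorem 2.4, the mean rate of passage in the stationary process is the ratio of this flux to the total mass, which is the asserted value.

It remains to show that the Birkhoff limit is constant. Apply the martingale argument of Lemma 3.2 to the stationary chain on $M'$, counting the new value of $v$ as part of each letter. It represents the arctangent of the limit as a function $g$ on $M'$ which, regarded as a function on $M'\times R$, satisfies (3.1).

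Use compactly supported test functions $\phi(x)\chi(v)$ on one sheet, with

$$\int\chi'e^{-v^2/2}dv=\int v\chi\,e^{-v^2/2}dv\ne0.$$

Subtracting the identities for $a=\pm\epsilon e_i$ gives $\int g\,\partial_i(\phi e^{-U})\,dx=0$. So $g$ is constant on each sheet. The symmetry (3.2) shows that the two constants are equal, and we conclude as in Lemma 3.3. □

For example, let $f$ be a coercive $C^3$ Morse function. Suppose $e^{-\beta f}$ is integrable for some $\beta>0$, and $\|\nabla f\|$ is bounded away from zero outside a ball. Taking $F=\nabla f$ and $U=\beta f$, the stationary point $z$ receives the limiting fraction

$$e^{-\beta f(z)}\Big/\sum_{\nabla f(y)=0}e^{-\beta f(y)}$$

of all passages. Neither a Hessian determinant nor a basin volume appears.

## 5 Examples

**Example 5.1.** Let $f(x)=\sum_i(x_i^3/3-x_i)$ and $U(x)=\|x\|^2$, with $c>n$. The stationary points are the $2^n$ points $(\pm1,\dots,\pm1)$, and all are nonsingular.

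Without wind, $\theta$ is constant and $x_i^2=1+s\theta_i$. For almost every $x_0$ the components of $\theta$ are distinct. If $x_i=0$, then $s\theta_i=-1\le s\theta_j$ for all $j$, so $\theta_i$ is the largest or the smallest component. Hence at most two coordinates ever change sign, and Branin's trajectory meets at most four stationary points.

With the random wind and any $\epsilon>0$, Theorem 3.4 gives each stationary point the frequency $2^{-n}$.

**Example 5.2.** Let $\Omega$ be the unit ball, with $U(x)=\|x\|^2$. For small $\sigma>0$ let

$$f_\sigma(x)=x_1^2(x_1^2-\sigma^2)^2+\frac{\sigma^4}{10}x_1^2+\frac12\sum_{i=2}^nx_i^2 .$$

There are five stationary points, all nonsingular. One is the global minimizer $0$. The others lie on the $x_1$ axis and satisfy $x_1^2=\sigma^2u_\pm$, where $u_\pm\in(0,1)$ are the roots of $3u^2-4u+11/10$.

The Hessian is diagonal. So the hyperplanes $x_1=\pm\sigma\sqrt{u_-}$ are invariant under steepest descent, under (1.2), and under the method of [20]. For each of these methods the basin of the global minimizer lies in the slab $|x_1|<\sigma$. Finding it by uniform restarts takes at least a constant times $1/\sigma$ runs on average.

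On the other hand, $\nabla f_\sigma$ converges in $C^1(\bar\Omega)$ to $(6x_1^5,x_2,\dots,x_n)$, which satisfies (c2). Fix $x_0\in\Omega\setminus\{0\}$. By Theorem 3.8(i), there is a time $T$ such that, for all sufficiently small $\sigma$, our trajectory passes through all five points by time $T$ with probability at least $0.99$. In the long run the global minimizer receives one fifth of the passages.

## 6 Concluding Remarks

For systems with nonsingular solutions, Branin's aim of reaching all solutions on one trajectory is attained by an arbitrarily small time-dependent perturbation of his method. The perturbed trajectory also visits the solutions equally often.

The results have three limitations. First, equal frequency is a long-run statement, and the times in Theorem 3.8 depend on $F$ and $\epsilon$. We give no stopping rule and no polynomial complexity bound. Some dependence on $F$ is unavoidable, since a smooth map can be given additional zeros inside a small ball that a finite piece of trajectory has missed. Second, solutions of corank two or more and nonisolated solutions are not covered. Third, all results concern the exact ODE. We have not analyzed discretization errors or carried out numerical experiments.

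## Appendix

**Proof of Theorem 2.1.** The field is $C^1$, and it is tangent to $E$ because $\theta^T\dot\theta=0$. Local existence and uniqueness follow. Using $JA=(\det J)I$, we get

$$\frac d{dt}F(x)=v\big(-(\det J)\theta+s^{n-1}Ja\big)=\dot s\,\theta+s\,\dot\theta .$$

Also $\frac d{dt}(U+v^2/2)=v\nabla U^Td-v\nabla U^Td=0$. So $G$ is a first integral.

Near a point of $\partial\Omega$, the function $U$ can be taken as a coordinate. In a small coordinate ball, the set $\{U<c\}$ is connected and meets $\Omega$, so it lies in $\Omega$. Hence $\bar\Omega$ is both open and closed in $\{U\le c\}$.

A solution starting in $K$ satisfies $U(x)\le c$, so it cannot leave $\bar\Omega$, and it stays in $K$. On $K$ we have $|s|=\|F(x)\|$ and $v^2=2(c-U(x))$, so $K$ is compact. The solution therefore exists for all time, and for constant $a$ it does so in both time directions. □

**Proof of Lemma 2.2.** (i) Suppose $s\ne0$. The derivatives of $F(x)-s\theta$ in $(s,\theta)$ span $R^n$. The last component of $G$ does not depend on $(s,\theta)$, and its gradient $(\nabla U,v)$ is nonzero by (b). So $DG$ has full rank.

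Suppose $s=0$. Then $x\in Z$ and $v\ne0$, so $DG$ has full rank exactly when $[J(x),\theta]$ has rank $n$. If $J$ is nonsingular, this holds and $A\theta\ne0$. If $J$ has rank $n-1$, then $A$ has rank one and its kernel is the range of $J$. The rank condition is then equivalent to $A\theta\ne0$.

(ii) By the preceding proof, $K$ is open in the level set $G^{-1}(0,c)$. The implicit function theorem shows that $M$ is a $C^2$ manifold of dimension $(2n+1)-(n+1)=n$. Near $K$, the map $\Phi^a_t$ is a local diffeomorphism of $E$ with $G\circ\Phi^a_t=G$. It preserves the rank of $DG$, so $M$ is invariant.

The set $M\setminus M^\circ$ consists of two copies of $\partial\Omega$ and of open subsets of finitely many spheres $S^{n-1}$. These have dimension $n-1$, so $M^\circ$ is dense and has full measure.

(iii) On a sheet, take the $\eta_i$ in (2.3) in the $(s,\theta,v)$ directions. The map $(s,\theta,v)\mapsto(s\theta,v^2/2)$ has Jacobian $|s|^{n-1}|v|$. This gives the density and the formula for $\mu(M)$.

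The integral converges near $\partial\Omega$, because $F\ne0$ and $\nabla U\ne0$ there. Near a nonsingular zero $z$ the integrand is $O(\|x-z\|^{1-n})$, which is integrable.

Finally, let $z$ have corank one under (c2). Choose analytic coordinates $(y_1,y')$ centered at $z$, where $y'$ consists of $n-1$ components of $F$, and let $g(y_1,y')$ be the remaining component. Since $z$ is isolated, $g(y_1,0)$ vanishes to some finite order $k$ at $0$. From $|g(y_1,0)|\le|g(y_1,y')|+C\|y'\|$ we obtain

$$|y_1|^k+\|y'\|\le C'\|F\|$$

near $z$. For $0<|y_1|<1$,

$$\int_{\|y'\|\le1}\big(|y_1|^k+\|y'\|\big)^{1-n}dy'\le C''\Big(1+k\log\frac1{|y_1|}\Big).$$

The right side is integrable in $y_1$, so $\mu(M)<\infty$. □
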